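\documentclass{amsart}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{tikz}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{corr}{Corollary}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\Id}{\mathrm{Id}}
\begin{document}
\title[Two observed states are universal]{Two observed states are universal for combinatorially symmetric Hidden Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We construct a graph on $Nk^{O(\log k)}$ vertices which can be attached to any $k$ states of an $N$-state model. For every irreducible Markov chain on the enlarged model, the exact dynamics of two of the new states determine the dynamics of those $k$ states. The transition probabilities of the attached graph need not be known, and the reconstruction is explicit. Consequently every graph is an induced subgraph of one on which two observed states identify every chain, while one observed state identifies only paths. Two states can suffice even when the maximum nullity is linear in the order of the graph, and deciding whether they suffice is coNP-hard under quasi-polynomial reductions.
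\end{abstract}
\maketitle

\section{Introduction}
A Hidden Markov Model describes a system of which only a part can be seen~\cite{rabiner}. In its simplest form, a Markov chain moves on a known graph, its visits to a few states are recorded, and the transition probabilities are to be inferred everywhere. Before any estimator is chosen, one needs to know whether perfect data would single out these probabilities at all.

Burgarth~\cite{burgarth} asked how many states have to be observed for this, and proved that a zero forcing set is enough. He conjectured that the penta-sun, which has zero forcing number three and maximum nullity two, needs only two observed states. He also suggested that maximum nullity might be the parameter which governs identifiability, and raised the problem of finding necessary and sufficient criteria.

Zero forcing plays the same role for spin networks~\cite{quantum} and for undirected linear networks~\cite{waarde}. For reversible chains there is also the Two-Points Condition of Bl{\aa}sten, Isozaki, Lassas and Lu~\cite{bill}. Both criteria exclude eigenvectors which vanish on the observed set, so they need at least as many observed states as the largest possible multiplicity of an eigenvalue. A small zero forcing set also forces the graph to be thin, since it bounds the treewidth~\cite{barioli}. The weaker property of local identifiability at generic parameters is well studied for compartmental models~\cite{trees,survey}, and the complexity of identifiability for general parametrised Hidden Markov Models is considered in~\cite{zubia}. Here we keep the requirement of~\cite{burgarth} that \emph{every} chain on the graph be uniquely determined.

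We find that two observed states already contain the general problem. Any $k$ observed states of an $N$-state model can be traded for two, by attaching a planar graph with $Nk^{O(\log k)}$ vertices whose own transition probabilities are unknown (Theorem~\ref{main}). Hence no induced subgraph and no minor obstructs identification from two states. The number two is optimal, as one state identifies only paths (Proposition~\ref{one}). The penta-sun conjecture is true (Proposition~\ref{sun}), but the suggested relation to maximum nullity fails: two states can suffice when the maximum nullity is a fixed fraction of the order (Theorem~\ref{nullity}). Finally, no efficiently checkable criterion is both necessary and sufficient, even for two observed states, unless NP has quasi-polynomial time algorithms (Theorem~\ref{hard}). The same results hold in continuous time (Theorem~\ref{continuous}). They all concern exact data, and we make no claim of statistical efficiency.

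The mechanism is as follows. A long pendant path enters the observations through a rational function whose degree equals its number of vertices, whatever the transition probabilities are. If the path is much longer than the rest of the chain, its contribution can be separated from everything else by degree. We use pairs of such paths to simulate one-way transitions into and out of a hidden state, and then compare the two directions. The extraction of low-degree vectors from a rational subspace goes back to Forney~\cite{forney}, and the two paths behave like the nullator and the norator of circuit theory~\cite{carlin}.

\section{Setup}
We consider homogeneous Markov chains on a set $V$ of $S$ states, with row stochastic transition matrix $P$. The chain is \emph{combinatorially symmetric} if $P_{ij}\ne0$ implies $P_{ji}\ne0$. Its graph $\mathcal G(P)$ then has an edge $ij$ whenever $i\ne j$ and $P_{ij}\neq 0$. As in~\cite{burgarth}, observing a non-empty set $A\subseteq V$ provides the \emph{dynamics on $A$}, that is, the submatrices $(P^n)_{AA}$ for all $n$.

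\begin{defn}[Identifiability]
A connected graph $G$ is identifiable from $A$ if any two Markov chains with graph $G$ and the same dynamics on $A$ are equal.
\end{defn}

It is convenient to drop the normalisation of the rows. Two indices $i\ne j$ of a real matrix $M$ are \emph{joined} if $M_{ij}>0$ and $M_{ji}>0$. A \emph{weighting} of a graph is a real matrix in which the ends of every edge are joined, all other off-diagonal entries vanish, and the diagonal is arbitrary.

\begin{defn}[Response]
Let $M$ be a real matrix indexed by $V$, let $B\subseteq V$ and $\overline B=V\setminus B$. The response of $M$ on $B$ is the following matrix over $\mathbb R(z)$:
\begin{equation}\label{response}
\Lambda_B(M)=z-M_{BB}-M_{B\overline B}\,(z-M_{\overline B\overline B})^{-1}M_{\overline BB}.
\end{equation}
\end{defn}
Thus, if $(z-M)\psi$ vanishes outside $B$, its restriction to $B$ is $\Lambda_B(M)\psi_B$. By the Schur complement formula,
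\begin{equation}\label{moments}
\Lambda_B(M)^{-1}=\big((z-M)^{-1}\big)_{BB}=\sum_{n\ge0}(M^n)_{BB}\,z^{-n-1}.
\end{equation}
Knowing the dynamics on $B$ is therefore the same as knowing the response. By Pad\'e approximation, the terms with $n<2S$ suffice.

The response on $A$ is unchanged by a \emph{rescaling} $M\mapsto D^{-1}MD$, where $D$ is a positive diagonal matrix which equals $1$ on $A$.

\begin{lemm}\label{gauge}
A connected graph is identifiable from $A$ if and only if any two of its weightings with the same response on $A$ differ by a rescaling.
\end{lemm}
\begin{proof}
If $P$ and $D^{-1}PD$ are both stochastic and irreducible, then $PD\mathbf 1=D\mathbf 1$, so $D$ is scalar. This proves sufficiency.

Conversely, suppose the graph is identifiable, and let $M,M'$ be weightings with the same response. After adding a common multiple of the identity, both are non-negative. For $a\in A$, the Perron root $\lambda$ is the largest real pole of the $(a,a)$ entry of \eqref{moments}, so it is the same for both. The residue of \eqref{moments} at $\lambda$ shows that the right Perron vectors $h,h'$ can be chosen to agree on $A$. The stochastic matrices $\lambda^{-1}\mathrm{diag}(h)^{-1}M\,\mathrm{diag}(h)$ and $\lambda^{-1}\mathrm{diag}(h')^{-1}M'\,\mathrm{diag}(h')$ then have the same dynamics on $A$. They are therefore equal, which gives the rescaling.
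\end{proof}

In the reconstructions below, the shape of the model is known and its entries are not. When a hidden vertex is reached for the first time, we rescale it so that one specified positive quantity becomes $1$. This changes neither the data nor the entries recovered earlier.

We measure a matrix $X$ over $\mathbb R(z)$ by its \emph{McMillan degree} $\deg X$, the total number of its poles including those at infinity. We only need the following standard facts~\cite{duffin,kailath}. Constant matrices have degree $0$, and the degree of $z-M$ is the order of $M$. Transposing and passing to a submatrix do not increase the degree. Moreover,
\begin{equation}\label{degree}
\deg(X+Y),\ \deg(XY)\le \deg X+\deg Y,\qquad \deg X^{-1}=\deg X.
\end{equation}
Finally, write a scalar or a vector as $f/g$, where $g$ is a polynomial and the entries of $f$ are polynomials, with no root common to all of them and $g$. Then its degree is the largest of the ordinary degrees of these polynomials. None of these bounds involves the dimensions of the matrices.

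\section{Main result}
We begin with two elementary steps. The first is the classical continued fraction of a path~\cite{gladwell}.

\begin{lemm}\label{path}
Let $x$ be the response of a weighted path on $\ell$ vertices at one of its ends. Then $x=z+O(1)$ as $z\to\infty$, $\deg x=\ell$, and $x$ determines the weighting up to rescaling.
\end{lemm}
\begin{proof}
Number the vertices from that end. Let $\chi_i$ be the characteristic polynomial of the submatrix on $i,\ldots,\ell$, with $\chi_{\ell+1}=1$. Then $x=\chi_1/\chi_2$, and for $i<\ell$,
\[
\chi_i=(z-M_{ii})\chi_{i+1}-M_{i,i+1}M_{i+1,i}\,\chi_{i+2}.
\]
This is the Euclidean algorithm for $\chi_1$ and $\chi_2$. It shows that they are coprime, and it returns all $M_{ii}$ and all products $M_{i,i+1}M_{i+1,i}$.
\end{proof}

The second is a parallel form of the forcing step of~\cite{burgarth}, in which we also allow some hidden vertices of degree three, called \emph{hubs}.

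\begin{lemm}\label{forcing}
Let the indices of $M$ consist of a set $B$, some hubs, and a set $W$. Each hub is joined to three vertices of $B$ and has no other non-zero off-diagonal entries, and no two hubs share two neighbours. If $W\ne\emptyset$, the only non-zero entries between $B$ and $W$ join $B$ by a perfect matching to a set $B'\subseteq W$. If there are hubs, assume that $M_{B'B'}$ is diagonal. Then, up to rescaling, $\Lambda_B(M)$ determines all entries of $M$ outside $M_{WW}$, together with $\Lambda_{B'}(M_{WW})$.
\end{lemm}
\begin{proof}
The constant term of \eqref{response} at infinity gives $M_{BB}$. We are left with
\begin{equation}\label{hubs}
\sum_{h\text{ a hub}}\frac{M_{Bh}M_{hB}}{z-M_{hh}}+M_{BB'}\,\Lambda_{B'}(M_{WW})^{-1}M_{B'B},
\end{equation}
where $M_{BB'}$ and $M_{B'B}$ are positive diagonal matrices, and the last term is absent if $W=\emptyset$.

Suppose $h$ is a hub, with neighbours $i,j,l$. By \eqref{moments}, the off-diagonal entries of the last term are $O(z^{-3})$. The coefficients of $z^{-1}$ and $z^{-2}$ in \eqref{hubs} therefore give $M_{hh}$ and the six products $M_{ih}M_{hj},\,M_{jh}M_{hi},\ldots$ over distinct neighbours. Rescale $h$ so that $M_{ih}=1$. The products then give $M_{hj}$ and $M_{hl}$, next $M_{lh}$ and $M_{jh}$, and finally $M_{hi}$.

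Now subtract the hubs from \eqref{hubs}, and rescale $B'$ so that $M_{BB'}=\Id$. The coefficient of $z^{-1}$ is $M_{B'B}$, and $\Lambda_{B'}(M_{WW})$ follows.
\end{proof}

Forcing never increases the number of vertices through which we have access to the unknown part of the chain. To increase it we use the following piece.

\begin{defn}[Link]
An $(\ell,m)$-link from $a$ to $u$ consists of a path on $\ell$ new vertices with an end $v$, a path on $m$ further new vertices with an end $w$, and the edges $av$, $vw$ and $wu$.
\end{defn}
For a weighted link, let $x$ and $y$ be the responses of the two paths at $v$ and $w$, and put
\begin{equation}\label{linkdata}
\xi=\frac{x}{M_{av}M_{va}},\quad \eta=\frac{y}{M_{uw}M_{wu}},\quad
c=\frac{M_{uw}M_{va}}{M_{vw}},\quad d=\frac{M_{av}M_{wu}}{M_{wv}}.
\end{equation}
Then $c$ and $d$ are positive constants, and $\deg\xi=\ell$ and $\deg\eta=m$ by Lemma~\ref{path}. These four quantities determine the link up to a rescaling of its new vertices. Indeed, if we set $M_{av}=M_{uw}=1$, the leading coefficients of $\xi,\eta$ give $M_{va},M_{wu}$, the constants $c,d$ give $M_{vw},M_{wv}$, and Lemma~\ref{path} gives the two paths.

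Let $C$ be a large integer, to be fixed in the next Lemma. A \emph{bundle of scale $n$} from $I=\{a_1,\ldots,a_r\}$ to $U=\{u_1,\ldots,u_r\}$ consists of one $(C^2rn,\,Cn)$-link from $a_i$ to $u_i$ for each $i$. For a bundle, $\xi,\eta,c,d$ denote the $r\times r$ diagonal matrices formed from \eqref{linkdata}. The central step is that a bundle can be replaced by constant one-way couplings, in whichever direction we choose.

\begin{lemm}\label{oneway}
There is an absolute constant $C$ for which the following holds. Let $M_0$ be any real matrix of order at most $n$. Let $B,U$ be disjoint sets of its indices, and let $I,J\subseteq B$ be disjoint, with $|I|=|J|=|U|=r$. Assume that the blocks $\Lambda_{JU}$ and $\Lambda_{UJ}$ of $\Lambda=\Lambda_{B\cup U}(M_0)$ are invertible. Let $M$ arise from $M_0$ by attaching a weighted bundle of scale $n$ from $I$ to $U$.
\begin{enumerate}
\item[(a)] $\Lambda_B(M)$ determines the responses on $B$ of two matrices: $M_0$ with $c$ subtracted from its $(U,I)$ block, and $M_0$ with $d$ subtracted from its $(I,U)$ block.
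\item[(b)] $\Lambda_B(M)$ and $\Lambda$ together determine $\xi,\eta,c$ and $d$.
\end{enumerate}
\end{lemm}
\begin{proof}
Write $\widehat X=\Lambda_B(M)$. Let $E_I,E_J$ consist of the columns $I,J$ of the identity matrix on $B$, and put
\begin{equation}\label{hybrid}
R=\Lambda_{UU}^{-1},\quad F=-\Lambda_{BU}R,\quad \widetilde F=-R\Lambda_{UB},\quad X=\Lambda_{BB}-\Lambda_{BU}R\Lambda_{UB}.
\end{equation}
By \eqref{moments} we have $\deg\Lambda\le n$, so these four matrices have degree $O(n)$. All implied constants in the degree bounds of this proof come from a fixed number of applications of \eqref{degree}. In particular, they do not depend on $C$, $r$ or $|B|$. By assumption, $E_J^TF$ and $\widetilde FE_J$ are invertible.

Extend $\psi\in\mathbb R(z)^B$ to the vector $\phi$ for which $(z-M)\phi$ vanishes outside $B$. Set $\alpha_i=M_{a_iv_i}\phi_{v_i}$ and $\beta_i=M_{u_iw_i}\phi_{w_i}$. The equations at $U$ say that $\phi_U=\widetilde F\psi+R\beta$. Those at $B$, at the $v_i$ and at the $w_i$ then become
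\begin{align}
\widehat X\psi&=X\psi-E_I\alpha-F\beta,\label{eqB}\\
E_I^T\psi&=\xi\alpha-c^{-1}\beta,\label{eqv}\\
\widetilde F\psi&=-d^{-1}\alpha+(\eta-R)\beta.\label{eqw}
\end{align}
The matrix $Z$ of the last two equations is invertible, because its leading term is $z$ times a positive diagonal matrix. Hence
\[
X-\widehat X=\begin{pmatrix}E_I&F\end{pmatrix}Z^{-1}\begin{pmatrix}E_I^T\\ \widetilde F\end{pmatrix},\qquad
Z=\begin{pmatrix}\xi&-c^{-1}\\-d^{-1}&\eta-R\end{pmatrix}.
\]
On the rows and columns $I\cup J$, the outer factors are block triangular and invertible. So $\widehat X$ and $\Lambda$ determine $Z$, which proves (b).

For (a), let $\mathcal N$ be the space of those $\psi$ for which $\alpha=0$. By \eqref{eqv} and \eqref{eqw}, we have $\beta=-cE_I^T\psi$ on $\mathcal N$, and
\[
\mathcal N=\ker K,\qquad K=\widetilde F+(\eta-R)cE_I^T.
\]
By \eqref{eqB}, $\widehat X$ agrees on $\mathcal N$ with
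\[
Y=X+FcE_I^T=\Lambda_{BB}-\Lambda_{BU}R\,(\Lambda_{UB}+cE_I^T).
\]
This is the first of the two responses in (a). We recover $\mathcal N$ using the degree of $\xi$, and then $Y$ using the degree of $\eta$.

\emph{Recovering $\mathcal N$.} Put $\mu=Crn$, so that $n\le\mu$ and $\deg\eta\le\mu$. As $KE_J=\widetilde FE_J$ is invertible, the columns of $\Pi=\Id-E_J(KE_J)^{-1}K$ span $\mathcal N$. The matrix obtained by stacking $\Pi$ on $\widehat X\Pi=Y\Pi$ has degree at most $\kappa\mu$, for an absolute constant $\kappa$. Call $\psi$ \emph{short} if $\psi$ and $\widehat X\psi$ are both polynomial vectors of degree at most $\kappa\mu$. Clearing denominators column by column shows that $\mathcal N$ is spanned by short vectors.

Conversely, let $\psi$ be any short vector. The rows $J$ of \eqref{eqB} give
\[
\beta=(E_J^TF)^{-1}E_J^T(X\psi-\widehat X\psi),
\]
so $\deg\beta=O(\mu)$. The rows $I$ then give $\deg\alpha=O(\mu)$, and \eqref{eqv} gives $\deg(\xi\alpha)=O(\mu)$. If some $\alpha_i$ were non-zero, division would give $\deg\xi_i=O(\mu)$. But $\deg\xi_i=C\mu$. For large $C$ we conclude that $\alpha=0$. Thus $\mathcal N$ is exactly the span of the short vectors, and these are found from $\widehat X$ by solving a real linear system.

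\emph{Recovering $Y$.} Each row $Y_j$ has degree at most $\kappa'n$, for an absolute constant $\kappa'$. Look for a polynomial row vector $f$ and a polynomial $g$, of degrees at most $\kappa'n$ and not both zero, such that
\[
f\psi=g\,(\widehat X\psi)_j\qquad\text{for all }\psi\in\mathcal N.
\]
This is again a real linear system, and the numerator and denominator of $Y_j$ solve it. For any solution, the row $\rho=f-gY_j$ has degree $O(n)$ and vanishes on $\ker K$. Hence $\rho=\gamma K$ for some row $\gamma$. Multiplying by $E_J$ and by $E_I$ gives
\[
\gamma=\rho E_J(\widetilde FE_J)^{-1},\qquad
\gamma\eta=(\rho-\gamma\widetilde F)E_I\,c^{-1}+\gamma R.
\]
So $\gamma$ and $\gamma\eta$ both have degree $O(n)$. Since every $\eta_i$ has degree $Cn$, for large $C$ this forces $\gamma=0$. Therefore $f=gY_j$ and $g\ne0$, which determines $Y_j$.

Transposing $M$ transposes all responses and exchanges $c$ with $d$. This gives the second response in (a).
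\end{proof}

We fix this value of $C$. Three bundles are enough to make $U$ visible.

\begin{defn}[Stage]
Let $1\le r\le k/2$ and $n\ge k+r$. The stage with parameters $(k,r,n)$ has a set $B$ of $k$ inputs, containing disjoint sets $I=\{a_1,\ldots,a_r\}$ and $J=\{b_1,\ldots,b_r\}$. It has new vertices $U=\{u_1,\ldots,u_r\}$, and for each $i$ a hub adjacent to $a_i$, $b_i$ and $u_i$. Finally it has bundles $1$ and $2$ from $I$ to $U$, and bundle $3$ from $J$ to $U$. Bundle $j$ has scale $n_j$, where
\[
n_3=n+k+2r,\qquad n_{j-1}=n_j+r(C^2r+C)n_j.
\]
The outputs of the stage are the $k+r$ vertices of $B\cup U$.
\end{defn}
The smallest case is shown in Fig.~\ref{fig}. Together with $n$ further vertices, a stage has
\begin{equation}\label{size}
n_0\le 3n\,(3C^2r^2)^3
\end{equation}
vertices.

\begin{figure}
\centering
\begin{tikzpicture}[scale=0.9,v/.style={circle,draw,fill=white,inner sep=1.8pt},o/.style={circle,draw,fill=blue,inner sep=1.8pt}]
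\draw[fill=black!8,rounded corners] (3,-2.9) rectangle (5.6,2.9);
\node at (4.6,0) {$W$};
\node[o,label=above:$a_1$] (a) at (0,2.4) {};
\node[o,label=below:$b_1$] (b) at (0,-2.4) {};
\node[v,label=below left:$u_1$] (u) at (0,0) {};
\node[v,label=left:hub] (h) at (-2.6,0) {};
\node[v] (v1) at (-0.4,1.6) {}; \node[v] (w1) at (-0.4,0.8) {};
\node[v] (v2) at (0.4,1.6) {}; \node[v] (w2) at (0.4,0.8) {};
\node[v] (v3) at (0.4,-1.6) {}; \node[v] (w3) at (0.4,-0.8) {};
\node[v] (pa) at (3.5,2.4) {}; \node[v] (pu) at (3.5,0) {}; \node[v] (pb) at (3.5,-2.4) {};
\draw[thick] (h) to[out=90,in=185] (a);
\draw[thick] (h) to[out=-90,in=175] (b);
\draw[thick] (h)--(u) (a)--(v1)--(w1)--(u) (a)--(v2)--(w2)--(u) (b)--(v3)--(w3)--(u);
\draw[thick] (a)--(pa) (u)--(pu) (b)--(pb);
\draw[thick,dashed] (v1)--(-1.6,1.6) (w1)--(-1.3,0.8) (v2)--(2.2,1.6) (w2)--(1.6,0.8) (v3)--(2.2,-1.6) (w3)--(1.6,-0.8);
\end{tikzpicture}
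\caption{A stage with two inputs (blue) and three outputs, attached to an unknown part $W$. The dashed lines are long pendant paths, not drawn to scale.}\label{fig}
\end{figure}

\begin{lemm}\label{stage}
Let $M$ consist of a weighted stage with parameters $(k,r,n)$ and a real matrix $M_{WW}$ of order at most $n$. Suppose that the only non-zero entries between them join the outputs by a perfect matching to a set $B'\subseteq W$, and that $M_{B'B'}$ is diagonal. Then, up to rescaling, $\Lambda_B(M)$ determines all entries of $M$ outside $M_{WW}$, together with $\Lambda_{B'}(M_{WW})$.
\end{lemm}
\begin{proof}
We apply Lemma~\ref{oneway}(a) to bundles $1$, $2$ and $3$ in turn, exchanging the roles of $I$ and $J$ for the last one. When bundle $j$ is treated, the earlier bundles have been replaced by one-way couplings, so at most $n_j$ vertices lie outside it.

To check the invertibility assumption, note that the hubs are the only vertices outside $B\cup U$ with more than one neighbour in $B\cup U$. Whichever bundles are present, replaced or deleted, each of the blocks $(I,U)$, $(J,U)$, $(U,I)$, $(U,J)$ of the response on $B\cup U$ therefore has the form
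\[
D_0-D_1z^{-1}+O(z^{-2}).
\]
Here $D_1$ is a positive diagonal matrix coming from the hubs, and $D_0$ is a sum of one-way couplings, so it is zero or positive diagonal. In both cases the block is invertible.

Let $\Lambda$ be the response on $B\cup U$ with all three bundles deleted, and define $R,F,\widetilde F,X$ from it by \eqref{hybrid}. Let $c_j,d_j$ belong to bundle $j$, and write $E_1=E_2=E_I$ and $E_3=E_J$. For each bundle we may choose the coupling $c_j$, recorded as $s_j=1$, or $d_j$, recorded as $s_j=0$. So for every $s\in\{0,1\}^3$ we know
\begin{align*}
Y(s)&=\Lambda_{BB}-\Big(\Lambda_{BU}+\sum_i(1-s_i)E_id_i\Big)R\Big(\Lambda_{UB}+\sum_js_jc_jE_j^T\Big)\\
&=X+\sum_js_jFc_jE_j^T+\sum_i(1-s_i)E_id_i\widetilde F-\sum_{i\ne j}(1-s_i)s_j\,E_id_iRc_jE_j^T.
\end{align*}
The last expression is multilinear in $s$, so its coefficients are known. That of $s_is_j$ is $E_id_iRc_jE_j^T+E_jd_jRc_iE_i^T$. As $I$ and $J$ are disjoint, we obtain
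\[
d_1Rc_3,\qquad d_2Rc_3,\qquad d_3Rc_1,\qquad d_3Rc_2,\qquad d_1Rc_2+d_2Rc_1.
\]
Rescale $U$ so that $c_3=\Id$. Since $R=z^{-1}\Id+O(z^{-2})$, the leading terms give $d_1$, $d_2$, $d_3c_1$, $d_3c_2$ and the positive diagonal matrix $d_1c_2+d_2c_1$. Now
\[
d_3=\big(d_1(d_3c_2)+d_2(d_3c_1)\big)(d_1c_2+d_2c_1)^{-1}.
\]
Hence all $c_j$ and $d_j$ are known, and so is $R$.

We may thus remove the last sum from $Y(s)$. In what remains, the coefficient of $s_j$ is $Fc_jE_j^T-E_jd_j\widetilde F$. For $j=1$ this gives the rows of $F$ and the columns of $\widetilde F$ outside $I$. For $j=3$ it gives those outside $J$. So $F$ and $\widetilde F$ are known, and the constant term gives $X$. By \eqref{hybrid} we have found $\Lambda$.

Next we recover the bundles in the order $3,2,1$. Consider one of the applications of Lemma~\ref{oneway}(a) to bundle $j$. The response on $B\cup U$ of the matrix $M_0$ in that application is built from $\Lambda$, the one-way couplings of the earlier bundles, and the later bundles. All of these are now known, so Lemma~\ref{oneway}(b) gives bundle $j$. Finally, Lemma~\ref{forcing} applied to $\Lambda$ gives the remaining entries and $\Lambda_{B'}(M_{WW})$.
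\end{proof}

Putting stages in series gives the main theorem.

\begin{thm}\label{main}
For all $3\le k\le N$ there is a connected planar graph $\mathcal T_{k,N}$ with $Nk^{O(\log k)}$ vertices and maximum degree five, having a set $A$ of two observed vertices and $k$ terminal vertices, with the following property.

Let $P$ be an irreducible Markov chain on the vertices of $\mathcal T_{k,N}$ and a set $W$ of at most $N$ further states. Suppose that $P$ restricts to a weighting of $\mathcal T_{k,N}$, and that the only transitions between $\mathcal T_{k,N}$ and $W$ join the terminals by a perfect matching to a set $B\subseteq W$. The transitions within $W$ are arbitrary. Then the dynamics on $A$ determine the dynamics on the whole of $V(\mathcal T_{k,N})\cup B$.
\end{thm}
\begin{proof}
Put $k_0=2$ and $k_{i+1}=\min(k,\,k_i+\lfloor k_i/2\rfloor)$, until $k$ is reached. This takes $O(\log k)$ steps. For each step take a stage with $k_i$ inputs and $k_{i+1}$ outputs. Match the outputs of each stage to the inputs of the next, and match those of the last stage to $k$ new vertices, the terminals. The set $A$ consists of the inputs of the first stage.

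The parameters $n$ are chosen from the last stage backwards. The last stage has $n=N+k$, and every other stage has $n$ equal to the number $n_0$ of its successor. By \eqref{size}, each stage multiplies this number by $k^{O(1)}$, which gives the stated size.

The graph is connected and its maximum degree is five. To draw it in the plane, put the outputs of each stage on a vertical line, in the order $a_1,u_1,b_1,a_2,u_2,b_2,\ldots$, followed by the unused inputs. Draw the stages from left to right and let the matchings preserve the vertical order. Each triple $a_i,u_i,b_i$ is drawn as in Fig.~\ref{fig}, with its hub between the edges entering $a_i$ and $b_i$. The terminals lie on the outer face.

The inputs of a stage are pairwise non-adjacent, and so are the terminals. We can therefore apply Lemma~\ref{stage} to the stages one after another, and then Lemma~\ref{forcing}, without hubs, to the terminals. For some rescaling $M=D^{-1}PD$, this gives all entries of $M$ outside $M_{WW}$, together with $\Lambda_B(M_{WW})$. Up to this point we have not used that $P$ is stochastic or irreducible.

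With $\widehat A=V(\mathcal T_{k,N})\cup B$, we now know $\Lambda_{\widehat A}(M)$. By irreducibility it is finite at $z=1$, where its kernel is spanned by the restriction of $D^{-1}\mathbf 1$. Since $D=1$ on $A$, this fixes $D$ on $\widehat A$. We obtain $\Lambda_{\widehat A}(P)$, and \eqref{moments} gives the dynamics.
\end{proof}

Every step above is linear algebra with rational functions of degree $O(\overline S)$, where $\overline S=|V(\mathcal T_{k,N})|+N$. The reconstruction thus takes a number of exact arithmetic operations and zero tests which is polynomial in $\overline S$, starting from $(P^n)_{AA}$ for $n<2\overline S$.

\begin{corr}\label{universal}
Every graph on $m\ge3$ vertices is an induced subgraph of a connected graph on $m^{O(\log m)}$ vertices which is identifiable from two states.
\end{corr}
\begin{proof}
Apply Theorem~\ref{main} with $k=N=m$ and $B=W$.
\end{proof}

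\begin{corr}\label{reduction}
Let $H$ be a connected graph on $N$ vertices and $B$ a set of $k\ge3$ of them. Let $G$ be obtained by matching the terminals of $\mathcal T_{k,N}$ to $B$. Then $G$ is identifiable from the two states $A$ if and only if $H$ is identifiable from $B$.
\end{corr}
\begin{proof}
We use Lemma~\ref{gauge}. Take two weightings of $G$ with the same response on $A$. By the proof of Theorem~\ref{main}, after rescaling they agree outside $H$, and their restrictions to $H$ have the same response on $B$. If $H$ is identifiable from $B$, a further rescaling of $V(H)\setminus B$ makes them equal.

Conversely, extend two weightings of $H$ with the same response on $B$ to $G$, using the same new entries for both. The extensions have the same response on $A$. A rescaling between them is constant along the new edges, so it equals $1$ on $B$, and it restricts to the required rescaling of $H$.
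\end{proof}

For example, let $H$ be the $m\times m$ lattice and $B$ one of its sides, which is a zero forcing set. Matching the terminals to $B$ in order gives planar graphs of maximum degree five and unbounded treewidth which are identifiable from two states.

\section{Discussion of requirements}
We first ask whether one observed state could replace the two. It cannot. The ingredients of the following argument are familiar from the theory of compartmental models.

\begin{prop}\label{one}
A connected graph is identifiable from a single state $a$ if and only if it is a path and $a$ is one of its ends.
\end{prop}
\begin{proof}
Sufficiency follows from Lemmas~\ref{gauge} and~\ref{path}. Conversely, let the graph have $S$ vertices and $e$ edges. Its chains with positive diagonal form an open subset of $\mathbb R^{2e}$. The response at $a$ is a quotient of monic characteristic polynomials of degrees $S$ and $S-1$, the first of which vanishes at $1$. It is therefore determined by $2S-2$ continuous functions of $P$. By invariance of domain, identifiability gives $e\le S-1$, so the graph is a tree.

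Root the tree at $a$. If some vertex has two or more children, take one such vertex furthest from $a$, and two of the paths hanging from it. Eliminating such a path with $\ell$ vertices subtracts $\sum_{j=1}^\ell\omega_j/(z-\lambda_j)$ from the diagonal entry of $z-M$ at that vertex. By the inverse spectral theorem for Jacobi matrices~\cite{gladwell}, all distinct real $\lambda_j$ and all positive $\omega_j$ occur. Choose the poles of the two paths all distinct, and exchange one term between them. The response at $a$ is unchanged. The spectra of the paths have changed, so the two weightings do not differ by a rescaling.
\end{proof}

Next we turn to maximum nullity, the largest nullity of a real symmetric matrix with a given graph. It is at most the zero forcing number~\cite{aim}. The evidence in~\cite{burgarth} for its relevance was the penta-sun. In the labelling used there, this is the cycle $2,3,4,8,7$ with the leaves $1,6,5,10,9$ attached in that order. The conjecture made for this graph is correct.

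\begin{prop}\label{sun}
The penta-sun is identifiable from $\{9,10\}$.
\end{prop}
\begin{proof}
Two applications of Lemma~\ref{forcing} give the response on $\{2,4\}$ of the submatrix on $\{1,\ldots,6\}$, and all entries outside this submatrix. Let $x$ be the response at $3$ of the path $3,6$. The off-diagonal entries of the known response give $x$, $M_{23}M_{34}$ and $M_{43}M_{32}$. Its $(2,2)$ entry gives $M_{22}$ and
\[
\frac{\theta}{x}+\frac{\omega}{z-\lambda},\qquad\text{where }\theta=M_{23}M_{32},\quad\omega=M_{21}M_{12},\quad\lambda=M_{11}.
\]
Two solutions would satisfy $(\theta-\theta')/x=\omega'/(z-\lambda')-\omega/(z-\lambda)$. The function $1/x$ has two real poles, both with positive residue, while the right hand side cannot have two residues of the same sign. Hence $\theta=\theta'$. After rescaling so that $M_{23}=1$, we know the entries on the edges $\{2,3\}$ and $\{3,4\}$. Lemma~\ref{path} gives the path $3,6$, and the two diagonal entries of the response give $M_{44}$ and the leaves $1$ and $5$. Lemma~\ref{gauge} completes the proof.
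\end{proof}

In general, however, maximum nullity is as far from being a lower bound as it could be, up to a constant factor.

\begin{thm}\label{nullity}
There are $\varepsilon>0$ and arbitrarily large connected graphs of maximum degree six which are identifiable from two states and have maximum nullity at least $\varepsilon S$, where $S$ is the order.
\end{thm}
\begin{proof}
Let $H$ have $t$ layers of nine vertices, with consecutive layers joined by perfect matchings. Regard each layer as the affine plane over $\mathbb F_3$, and for each of its twelve lines add a hub adjacent to the three points of the line. Two lines share at most one point. Applying Lemma~\ref{forcing} layer by layer shows that $H$ is identifiable from its first layer. Corollary~\ref{reduction}, with $k=9$ and $N=21t$, gives a graph $G$ of order $O(t)$ which is identifiable from two states.

The $9\times12$ incidence matrix of each layer has a kernel of dimension at least three. These kernels give null vectors of the adjacency matrix of $G$, supported on the hubs of single layers. So its nullity is at least $3t$.
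\end{proof}

All of these null vectors vanish on the observed states. A chain can thus be determined by its graph and its observed dynamics although a fixed fraction of its modes never appears in the data.

We now come to necessary and sufficient criteria. By Corollary~\ref{reduction}, a criterion for two observed states would have to settle the general case. We show that the general case is hard, using a theorem of Klee, Ladner and Manber~\cite{klm}: given a rectangular pattern of signs $+,-,0$, it is NP-complete to decide whether some real matrix with this pattern has linearly dependent columns.

\begin{thm}\label{hard}
Deciding whether a connected graph is identifiable from a given set of states is coNP-hard. For sets of two states it is coNP-hard under reductions which take time $n^{O(\log n)}$ on inputs of size $n$.
\end{thm}
\begin{proof}
We may restrict to patterns $\Sigma$ of signs $+,0$ with no zero column and at least two rows. Indeed, for each column $j$, introduce a column $j'$ and a row whose only non-zero signs are $+$ at $j$ and $j'$. Then move every $-$ of column $j$ to column $j'$, as a $+$. In a null vector, the new row makes coordinate $j'$ an arbitrary negative multiple of coordinate $j$, so the answer is unchanged.

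For each row $i$ of $\Sigma$ take two observed vertices $b_i,b_i'$. Form a list of sets which contains, for each column $j$, the set $L_j=\{b_i,b_i':\Sigma_{ij}=+\}$, and also every pair of these vertices coming from two different rows. For each member $L$ of the list, add an observed vertex $a_L$, and a hidden vertex $u_L$ adjacent to $a_L$ and to all of $L$. Finally, attach a hidden leaf to every observed vertex. This gives a connected graph $H$ with an observed set $B$. No two hidden vertices are adjacent, so the response on $B$ amounts to $M_{BB}$ and
\[
\Phi=\sum_{u\notin B}\frac{M_{Bu}M_{uB}}{z-M_{uu}}.
\]
Rescale so that $M_{a_Lu_L}=1$, and put $\tau_L=1/M_{u_La_L}$. For $b\in L$, the entries $(a_L,b)$ and $(b,a_L)$ of $\Phi$ give $M_{u_Lu_L}$, $M_{u_Lb}$ and $M_{bu_L}/\tau_L$. So the only remaining unknown at $u_L$ is $\tau_L$. The coefficient of $z^{-1}$ in the entry $(b_i,b_i')$ is $\sum_jT_{ij}\tau_{L_j}$, where $T$ is a known matrix with pattern $\Sigma$.

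Suppose every matrix with pattern $\Sigma$ has independent columns. Then the $\tau_{L_j}$ are determined. The entries of $\Phi$ at pairs from different rows give the other $\tau_L$, and its diagonal gives the leaves. So $H$ is identifiable from $B$.

Suppose instead that $T\theta=0$ for some $T$ with pattern $\Sigma$ and some $\theta\ne0$. Take all diagonal entries of $M$ to be zero. For $b\in L$ put $M_{u_Lb}=M_{bu_L}/\tau_L=\sqrt{T_{ij}}$ if $L=L_j$ and $b\in\{b_i,b_i'\}$, and put $M_{u_Lb}=M_{bu_L}/\tau_L=1$ if $L$ is one of the added pairs. Start with all $\tau_L$ and all leaf weights equal to $1$, and change $\tau_{L_j}$ to $1+\epsilon\theta_j$. The matrix $\Phi$ stays symmetric, and its entries $(a_L,b)$ and $(b_i,b_i')$ do not change. We restore the entry at each pair $L$ from different rows by adjusting $\tau_L$, and then restore the diagonal by adjusting the leaves. For small $\epsilon$ all weights stay positive. The products $M_{a_Lu_L}M_{u_La_L}=1/\tau_L$ are invariant under rescaling, and some have changed. By Lemma~\ref{gauge}, $H$ is not identifiable from $B$.

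This proves the first statement. The second follows from Corollary~\ref{reduction}, since $\mathcal T_{k,N}$ is explicit.
\end{proof}

It remains to ask how many additional states are really required. The dynamics of two states are determined by four numerators and one monic denominator, hence by $5S$ coefficients. As in Proposition~\ref{one}, a graph identifiable from two states therefore has at most $5S/2$ edges. If it contains the complete graph on $m$ vertices, then $S\ge m(m-1)/5$. We do not know whether the bound $m^{O(\log m)}$ of Corollary~\ref{universal} can be made polynomial.

\section{Continuous time Markov chains}
A continuous time chain is given by a rate matrix $Q$ with non-negative off-diagonal entries and zero row sums. Its dynamics on $A$ are the functions $(e^{tQ})_{AA}$ for $t\ge0$. Their Laplace transform is $\Lambda_A(Q)^{-1}$, so the data are again a response.

\begin{thm}\label{continuous}
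Theorem~\ref{main} holds for irreducible continuous time chains, with the same graphs $\mathcal T_{k,N}$. Moreover, a connected graph is identifiable from a set of states in continuous time if and only if it is so in discrete time.
\end{thm}
\begin{proof}
Only the last paragraph of the proof of Theorem~\ref{main} uses the row sums. For a rate matrix we evaluate at $z=0$ instead of $z=1$. For the second statement, two distinct stochastic matrices with the same graph and the same observed dynamics give two such rate matrices under $P\mapsto P-\Id$. Conversely, two such rate matrices give two such stochastic matrices under $Q\mapsto\Id+Q/\lambda$, for a common large $\lambda$.
\end{proof}

All the consequences above therefore carry over to continuous time. They also apply to the Hamiltonian setting of~\cite{quantum} in the following form. Two symmetric weightings of a connected graph which differ by a rescaling are equal. On the graphs of Corollary~\ref{universal}, every real symmetric Hamiltonian $M$ with positive couplings is thus determined by the amplitudes $(e^{-itM})_{AA}$ at two sites.

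\end{document}
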